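\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[table]{xcolor}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newtheorem{hypothesis}{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\x}{\mathbf{x}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bid}{\mathsf{bid}}
\newcommand{\eol}{\textsc{End-of-Line}}
\newcommand{\sbox@}{}
\newcommand{\sep}{\textsc{Separable-Box}}

\title{Tight Lower Bounds for Weighted EF1 and fPO with Few Agents,\\ and Hardness for Few Types of Agents or Chores,\\ under Exponential Time Hypotheses for PPAD}
\author{Claude}
\date{Autonomous unpublished manuscript}

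\begin{document}
\renewcommand{\arraystretch}{1.2}
\maketitle

\begin{abstract}
We study the computation of allocations of $m$ indivisible chores to $n$ agents with additive disutilities that are envy-free up to one chore (EF1), or weighted EF1 (wEF1), and fractionally Pareto-optimal (fPO). Such allocations always exist. They can be found in polynomial time for three types of agents or two types of chores, and the general problem is PPAD-complete. We show that the number of types must enter the exponent of the running time. If \eol{} on circuits of size $s$ requires time $2^{\Omega(s)}$, then for no function $f$ can one compute in time $f(k)(n+m)^{o(k)}$:
\begin{itemize}[leftmargin=*]
\item an EF1 and fPO allocation for symmetric agents of $k$ types;
\item an EF1 and fPO allocation for symmetric agents and $k$ types of chores;
\item a wEF1 and fPO allocation for $k$ weighted agents. Here the exponent $O(k)$ is achievable.
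\end{itemize}
The weaker, standard Exponential Time Hypothesis for PPAD excludes time $2^{\poly(k)}(n+m)^{O(k^{1-\varepsilon})}$ for every $\varepsilon>0$. The bounds hold even when the disutilities are polynomially bounded integers on which all agents nearly agree.
\end{abstract}

\section{Introduction}
A basic goal in the division of indivisible items is an allocation that is fair and efficient at once. The usual fairness requirement is envy-freeness up to one item (EF1), or its weighted version (wEF1) when the agents have different entitlements. The usual efficiency requirement is Pareto-optimality (PO). Algorithms typically obtain PO by maintaining a competitive equilibrium. This gives the stronger property of fractional Pareto-optimality (fPO), which can be verified in polynomial time. For goods with additive values, EF1 and PO allocations exist \cite{CKM16}, as do EF1 and fPO allocations \cite{BKV18}, and the latter can be computed in polynomial time when the values are polynomially bounded integers \cite{GM21}.

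For chores, the first positive results concerned structured instances. Besides bivalued disutilities \cite{GMQ22,EPS22,WZZ23}, the main restriction was on the number of \emph{types}. Polynomial-time algorithms were found for three agents and for two types of agents \cite{GMQ23}, and for two types of chores \cite{ALRS23}. Garg, Murhekar and Qin \cite{GMQ24} extended all three results by computing wEF1 and fPO allocations for three types of agents and for two types of chores. One purpose of this line of work was to locate the source of difficulty in the general problem.

The general problem is now much better understood. Mahara \cite{Mah26} proved that wEF1 and fPO allocations of chores always exist, and Shah \cite{Sha27} proved that computing them is PPAD-complete, already for symmetric agents. These results do not say how the difficulty grows with the number $k$ of types. For $k$ agents, the known algorithms have $k$ in the exponent of their running time \cite{Mah26,Sha27}. Yet PPAD-completeness is consistent with a running time of $2^{k}\,\poly(n,m)$ for $k$ types, which would make every instance with a moderate number of types easy. We ask whether the algorithms for two and three types are the first cases of such a \emph{fixed-parameter} algorithm.

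\begin{table}[t]
\centering
\begin{tabular}{|c||c|c|}\hline
Instance & EF1 + fPO & wEF1 + fPO\\\hline\hline
General additive & PPAD-complete \cite{Sha27} & PPAD-complete \cite{Sha27}\\\hline
Three agent types & polynomial \cite{GMQ24} & polynomial \cite{GMQ24}\\\hline
Two chore types & polynomial \cite{ALRS23} & polynomial \cite{GMQ24}\\\hline
$k$ agents & exponent $O(k)$, see \cite{Sha27} & \cellcolor{blue!20} exponent $\Theta(k)$, Thm.~\ref{thm:agents}, Prop.~\ref{prop:upper}\\\hline
$k$ agent types & \cellcolor{blue!20} no exponent $o(k)$, Thm.~\ref{thm:agents} & \cellcolor{blue!20} no exponent $o(k)$, Thm.~\ref{thm:agents}\\\hline
$k$ chore types & \cellcolor{blue!20} no exponent $o(k)$, Thm.~\ref{thm:chores} & \cellcolor{blue!20} no exponent $o(k)$, Thm.~\ref{thm:chores}\\\hline
\end{tabular}
\caption{Complexity of fair and efficient chore allocation. The exponent is that of $n+m$ in the running time, with an arbitrary factor $f(k)$ allowed. The lower bounds in the colored cells are new and assume Hypothesis~\ref{hyp:sharp}.}\label{tab:results}
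\end{table}

\subsection{Our Contributions}
We answer this question negatively, assuming that the canonical PPAD-complete problem \eol{} requires time $2^{\Omega(s)}$ on circuits of size $s$. We rule out time $f(k)(n+m)^{o(k)}$, for every function $f$, for computing
\begin{itemize}[leftmargin=*]
\item an EF1 and fPO allocation for symmetric agents of $k$ types, or a wEF1 and fPO allocation for $k$ weighted agents (Theorem~\ref{thm:agents});
\item an EF1 and fPO allocation for symmetric agents and $k$ types of chores (Theorem~\ref{thm:chores}).
\end{itemize}
The standard Exponential Time Hypothesis for PPAD \cite{BPR16,Rub16} allows a polylogarithmic loss in the exponent. Under it, the same reductions rule out time $2^{\poly(k)}(n+m)^{O(k^{1-\varepsilon})}$.

\paragraph{Significance.} Under these hypotheses, neither algorithm of \cite{GMQ24} extends to $k$ types with a bounded exponent, even for equal weights. For $k$ weighted agents, enumerating the bundle sizes achieves the exponent $O(k)$ (Appendix~\ref{app:upper}), so this exponent is optimal up to a constant factor under the stronger hypothesis. In our instances all numbers are at most $m^2$, and the agents agree on the disutility of each chore up to a factor $1+m^{-1/4}$. The difficulty therefore comes neither from large numbers nor from strong disagreement. Table~\ref{tab:results} summarizes the picture. Our lower bounds do not cover PO in place of fPO, or symmetric agents with their total number as the parameter.

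\paragraph{Techniques.} An fPO allocation minimizes a weighted sum of disutilities. We encode the variables of a fixed-point problem in the multipliers of this sum. The closest earlier construction is that of Shah \cite{Sha27}. It already uses large groups of agents with nearly identical disutilities, cancels the effect of the multipliers on earnings by a deviation-from-the-mean term, and ties multipliers together with large chores. It also measures multipliers with one comparison agent per threshold, as we do in Section~\ref{sec:chores}. However, it introduces new types of agents and of chores for every point of the grid on which a variable is measured. We need grids with $m^{\Omega(1)}$ points and can afford only $O(1)$ types per variable. Three ideas make this possible.

First, two groups compete for work directly, which needs no new types on one side of the market. The work that one group loses is then gained by the other. Such interactions behave like springs and derive from a potential function, as do the equilibrium conditions for divisible chores \cite{KMN26}. Second, we add a constant number of \emph{drivers} per variable, who exert a force with no reaction. This force is only of constant size, whereas the spring forces are polynomially large. We therefore design a network in which the large forces cancel, so that the weak drivers determine where it comes to rest. Third, when there are few types of agents, we replace the comparison agents of a group by two \emph{probes}. Efficiency forces a probe to hold exactly those chores that make her envy comparisons accurate at the current multipliers.

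\section{Preliminaries}\label{sec:prelim}
An instance has $n$ agents and $m$ explicitly listed chores. Agent $i$ has a weight $w_i>0$ and an additive disutility function $d_i$. We take $d_i(j)>0$ for every chore $j$. The agents are \emph{symmetric} if their weights are equal. Two agents have the same \emph{type} if they have the same disutility function, and two chores have the same type if no agent distinguishes them. We call an instance \emph{tame} if all weights and disutilities are integers not exceeding $m^2$, and $d_i(j)\le(1+m^{-1/4})d_h(j)$ for all $i,h,j$. We write $a=b\pm e$ for $|a-b|\le e$.

\paragraph{Fairness and efficiency notions.} An allocation $\x=(\x_1,\dots,\x_n)$ partitions the chores. Let $\x_i^-$ be $\x_i$ without a chore of largest disutility for $i$, with $\emptyset^-=\emptyset$. The allocation is \emph{wEF1} if $d_i(\x_i^-)/w_i\le d_i(\x_h)/w_h$ for all $i,h$. For symmetric agents this is \emph{EF1}. It is \emph{fPO} if no fractional allocation lowers the disutility of some agent without raising that of another. We use two known facts.
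\begin{enumerate}[leftmargin=*]
\item Every instance has a wEF1 and fPO allocation \cite[Theorem 1.4]{Mah26}.
\item An allocation $\x$ is fPO if and only if there are multipliers $\beta_i>0$ with
\begin{equation}\label{eq:mult}
\beta_i d_i(j)\le\beta_h d_h(j)\qquad\text{for all agents } i,h \text{ and all } j\in\x_i;
\end{equation}
see \cite[Lemma 2.2]{Mah26}. Given $\x$, such multipliers can be found by linear programming.
\end{enumerate}

\paragraph{Complexity hypotheses.} In \eol{} we are given Boolean circuits $S$ and $P$, each mapping strings of a fixed length to strings of that length, with $P(0)=0\ne S(0)$. We must find $u$ with $P(S(u))\ne u$ or $S(P(u))\ne u\ne0$. The \emph{size} $s$ counts inputs and gates, and gates have fan-in at most two. All algorithms are deterministic.

\begin{hypothesis}[ETH for PPAD \cite{BPR16,Rub16}]\label{hyp:eth}
\eol{} requires time $2^{s/(\log s)^{O(1)}}$.
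\end{hypothesis}
\begin{hypothesis}[Sharp form]\label{hyp:sharp}
For some $\varepsilon>0$, \eol{} cannot be solved in time $O(2^{\varepsilon s})$.
\end{hypothesis}

Both of our reductions start from the following fixed-point problem.

\begin{definition}[\sep]
We are given integers $K$ and $N$ in unary, and $N$-Lipschitz piecewise-linear functions $g_{tr}:[-1,1]\to[-N,N]$ for $t,r\in[K]$, listed by their rational breakpoints and values. Let $G_t(z)=\sum_r g_{tr}(z_r)$. We must find $z\in[-1,1]^K$ such that for every $t$,
\[
z_t<1\ \Rightarrow\ G_t(z)\le 1/N,\qquad\qquad z_t>-1\ \Rightarrow\ G_t(z)\ge-1/N.
\]
\end{definition}

\begin{lemma}\label{lem:box}
For $1\le k\le s$, an \eol{} instance of size $s$ reduces in time $2^{O(s/k)}\poly(s)$ to a \sep{} instance with $K=O(k)$.
\end{lemma}
The lemma combines a path embedding in the style of \cite{HPV89,Rub16} with the grouping of bits into words that is standard in parameterized lower bounds \cite{CHKX06}. We prove it in Appendix~\ref{app:box}.

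\section{Hardness of EF1 and fPO with Few Types of Agents}\label{sec:agents}
\begin{theorem}\label{thm:agents}
Consider computing, in a tame instance, (a) an EF1 and fPO allocation for symmetric agents of at most $k$ types, or (b) a wEF1 and fPO allocation for at most $k$ agents. Under Hypothesis~\ref{hyp:sharp}, neither problem can be solved in time $f(k)(n+m)^{o(k)}$ for any function $f$. Under Hypothesis~\ref{hyp:eth}, neither can be solved in time $2^{\poly(k)}(n+m)^{O(k^{1-\varepsilon})}$ for any $\varepsilon>0$.
\end{theorem}

We prove the theorem by a polynomial-time reduction from \sep{} that uses $O(K)$ types of agents.

\subsection{Description of the Reduction}\label{sec:construction}
Fix a \sep{} instance. By adding dummy variables, assume $K\ge100$. Extend each $g_{tr}$ continuously to $\mathbb R$ by making it constant on each side of $[-1,1]$. Let $c\ge1$ be an integer constant, to be fixed in Lemma~\ref{lem:balance}. In the estimates of Lemmas~\ref{lem:bids}--\ref{lem:balance}, the constants hidden by $O(\cdot)$ do not depend on $c$. Set
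\begin{gather*}
D=24c,\qquad T=400cKN,\qquad W=K(TN)^2,\qquad R=5W,\qquad \Gamma=20W,\\
P=80K^3R,\qquad M=P^2/(2K).
\end{gather*}
Let $\Lambda$ be $P\Gamma$ times a sufficiently large absolute integer constant, and let $Q=\Lambda^{10}$ and $\zeta=6\Gamma^2/Q$. Note that $KD\le W$. The rescaled functions $\psi_{tr}(\xi)=T\,g_{tr}(K\xi/W)$ are bounded by $TN$ in absolute value and are $\frac1{TN}$-Lipschitz.

\paragraph{A network of forces.} There is a \emph{reference node} $0$. For each $t\in[K]$ there are two \emph{light} nodes $a_t,b_t$ and three \emph{heavy} nodes $A_t,B_t,C_t$. We drop the subscript $t$ when it is clear. Each node $v$ will have a \emph{level} $y_v$, with $y_0=0$. Let $W_v=W$ if $v$ is one of the nodes $a_t$, and $W_v=2W$ otherwise. The \emph{wall} at $v\neq0$ is the function
\[
\omega_v(\xi)=\Lambda\operatorname{sgn}(\xi)\max(|\xi|-W_v,0).
\]
For distinct nodes $v,u$ we define a function $\varphi_{vu}$, always with $\varphi_{uv}(\xi)=-\varphi_{vu}(-\xi)$. Between non-reference nodes, the nonzero functions are given by
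\[
\varphi_{ab}(\xi)=\xi,\qquad \varphi_{aA}(\xi)=\varphi_{bB}(\xi)=\varphi_{BC}(\xi)=K\xi,\qquad
\varphi_{A_rC_t}(\xi)=\psi_{tr}(\xi)-\mathbf 1[r=t]\,K\xi .
\]
For pairs containing the reference node,
\[
\varphi_{v0}(\xi)=\omega_v(\xi)+\begin{cases}
(1-K)\xi & v=a_t,b_t,\\
K^2\xi-\sum_r\psi_{rt}(\xi)& v=A_t,\\
(K^2-2K)\xi & v=B_t,\\
100K\xi & v=C_t.
\end{cases}
\]
The \emph{force} at $v$ is $\Phi_v=\sum_{u\ne v}\varphi_{vu}(y_v-y_u)$. The forces at all nodes sum to zero. Writing $\omega_v$ for $\omega_v(y_v)$, we have
\begin{equation}\label{eq:forces}
\begin{aligned}
\Phi_a&=(y_a-y_b)+(y_a-Ky_A)+\omega_a, &\Phi_A&=K(Ky_A-y_a+y_C+\epsilon_t)+\omega_A,\\
\Phi_b&=(y_b-y_a)+(y_b-Ky_B)+\omega_b, &\Phi_B&=K(Ky_B-y_b-y_C)+\omega_B,\\
\Phi_C&=100Ky_C+K(y_A-y_B)-\Psi_t+\omega_C,
\end{aligned}
\end{equation}
where
\[
\Psi_t=\sum_r\psi_{tr}(y_{A_r}-y_{C_t}),\qquad
\epsilon_t=\frac1K\sum_r\bigl(\psi_{rt}(y_{A_t}-y_{C_r})-\psi_{rt}(y_{A_t})\bigr).
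\]
The level of $a_t$ encodes $z_t$. Node $C_t$ measures $G_t(z)$, and $b_t$ settles near $y_a+y_C$. The drivers will push $a_t$ towards $b_t$, so that away from the wall the network rests only if $y_C$ is close to zero. Nodes $A_t$ and $B_t$ act as levers: an error of order $K$ at either of them causes only a constant error at a light node.

\paragraph{Links and thresholds.} Give a light node the \emph{mass} $\mu_v=4K$ and a heavy node the mass $\mu_v=P$. Choose $\mu_0$ so that the masses sum to $M$. Then $\mu_0\ge 3M/4\ge P$. Define
\[
J_{vu}(\xi)=\frac{\mu_v\mu_u}{M}\,\xi+\varphi_{vu}(\xi)\qquad(\xi\in[-R,R]),
\]
and let $J_{vu}$ be constant on each side of this interval. Since $\mu_v\mu_u/M=2K$ for two heavy nodes, every $J_{vu}$ is strictly increasing on $[-R,R]$. All slopes are at most $2\Lambda$, and the slope of $J_{v0}$ is at least $3\mu_v/4-K\ge\mu_v/2$.

Order each pair of nodes in one way, with $0$ always second, and call the result a \emph{link} $(v,u)$. Its set $\Theta_{vu}$ of \emph{thresholds} consists of the points $\theta\in(-R,R]$ at which $J_{vu}(\theta)-J_{vu}(-R)$ is an integer, each rounded to the nearest multiple of $1/Q$. There are at most $\Lambda^2$ thresholds in total. Let $e_{vu}=e_{uv}=\min(2,\,J_{vu}(R)-J_{vu}(-R))$. The slope bounds give two properties.
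\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item For every real $\xi$, the number of $\theta\in\Theta_{vu}$ with $\theta<\xi-2\zeta$ and the number with $\theta\le\xi+2\zeta$ are both $J_{vu}(\xi)-J_{vu}(-R)\pm e_{vu}$.
\item Every subinterval of $[-R,R]$ of length $10/\mu_v$ contains at least three points of $\Theta_{v0}$.
\end{enumerate}
Let $E_v=1$ for light nodes and $E_v=K$ for all other nodes. Then $\sum_u e_{vu}=O(E_v)$. Indeed, a light node has three links with $\varphi_{vu}\neq0$, and each of its other links has $e_{vu}\le 2R\cdot4KP/M=1/(5K)$.

\paragraph{Agents and chores.} Every chore $j$ has a \emph{size} $\ell_j$. It is either \emph{small}, of size $Q^{-2}$, or \emph{large}, of size $3$. A \emph{pile} is a set of identical small chores, specified by its total size. The disutilities are
\[
d_i(j)=\ell_j\,(1+o_{ij}/Q).
\]
We call $o_{ij}$ the \emph{offset} of $i$ on $j$. Every offset not specified below equals $\Gamma$.
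\begin{itemize}[leftmargin=*]
\item \emph{Residents.} Node $v$ has $n_v=Q\mu_v$ identical agents, its residents. They have offset $0$ on a \emph{home pile} $H_v$.
\item \emph{Drivers.} For each $t$ there are $D$ drivers, $D+1$ large chores, and $D$ \emph{side piles} of size $1/2$. These drivers and the residents of $b_t$ have offset $0$ on these large chores. Each driver has offset $0$ on her own side pile and offset $1$ on $H_{b_t}$. The residents of $a_t$ have offset $0$ on all $D$ side piles.
\item \emph{Link piles.} For each link $(v,u)$ and each $\theta\in\Theta_{vu}$ there is a pile of size $1$. The residents of $v$ have offset $0$ on it, and those of $u$ have offset $\theta$.
\item \emph{Probes.} Let $\eta=1/(RP)$. Each $v\ne0$ has two probes, with \emph{slopes} $\eta$ and $1-\eta$. A probe of slope $\lambda$ has offset $\lambda\theta$ on the pile of each $\theta\in\Theta_{v0}$. The probe of slope $\eta$ has offset $10/\mu_v$ on $H_v$, and the other has offset $10/\mu_v$ on $H_0$.
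\end{itemize}
For a link $(v,u)$ put
\begin{equation}\label{eq:gamma}
\gamma_{vu}=|\Theta_{vu}|+J_{vu}(-R),\qquad \gamma_{uv}=-J_{vu}(-R).
\end{equation}
The size of $H_v$ is $n_v-\sum_u\gamma_{vu}$, reduced by a further $D/4$ if $v=a_t$, and rounded to an integer. This is $n_v\pm O(\Lambda^2)$. Since $\gamma_{vu}+\gamma_{uv}=|\Theta_{vu}|$, the total size of all chores differs from the number of agents by $O(KD)$.

For part (a) of the theorem, all agents have weight $1$. They have at most $(15+D)K+1$ types. For part (b), we merge the residents of each node $v$ into one agent of weight $n_v$, which leaves at most $(15+D)K+1$ agents. We have $Q^3\le m\le2\Lambda^{32}$, so both instances have polynomial size. Multiplying all disutilities by $Q^4RP$ makes them tame.

\subsection{Analysis of the Reduction: Overview}\label{sec:overview}
We analyze both instances together. Fix a wEF1 and fPO allocation $\x$. A \emph{group} $G$ is either the set of residents of a node or a single non-resident. We write $n_G$ for its total weight, $\x_G$ for the set of chores it holds, and $L_G$ for their total size, its \emph{load}. We identify a node with its group of residents.

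\begin{lemma}\label{lem:bids}
From $\x$ we can compute in polynomial time a level $y_i$ for each agent, such that the residents of each node $v$ have a common level $y_v$, $y_0=0$, and
\begin{equation}\label{eq:bid}
y_i+o_{ij}\le y_h+o_{hj}+\zeta\qquad\text{for all agents } i,h\text{ and all } j\in\x_i.
\end{equation}
\end{lemma}
We call $y_i+o_{ij}$ the \emph{bid} of $i$ on $j$. Thus every chore goes to a lowest bidder, up to the negligible error $\zeta$. Since the disutilities nearly agree, fairness gives rough bounds on the loads.

\begin{lemma}\label{lem:rough}
The following hold.
\begin{enumerate}[label=(\roman*)]
\item $L_v=n_v\pm O(\mu_v\Gamma)$ for every node $v$.
\item A non-resident has load at least $1-O(\Gamma/Q)$. She holds at most one large chore, and her small chores have total size at most $1+O(\Gamma/Q)$.
\item For every node $v$, every agent bids at least $y_v-\zeta$ on $H_v$.
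\end{enumerate}
\end{lemma}

Call a chore \emph{stray} if its holder has offset $\Gamma$ on it. For $v=a_t$, let $F_v$ be $D/4$ minus the total size that the residents of $v$ hold from the side piles of $t$. For all other nodes let $F_v=0$. Then $|F_v|\le D/4$. The next two lemmas compute each load precisely, once from efficiency and once from fairness.

\begin{lemma}\label{lem:load}
No chore is stray. For every node $v$ we have $|y_v|\le W_v+1$, the residents of $v$ together hold at most one large chore, and
\begin{equation}\label{eq:load}
L_v=n_v-\sum_{u\ne v}J_{vu}(y_v-y_u)-F_v\pm O(E_v).
\end{equation}
Moreover, $F_{a_t}=D/4$ if $y_{a_t}>y_{b_t}+1$, and $F_{a_t}=-D/4$ if $y_{a_t}<y_{b_t}-1$.
\end{lemma}

\begin{lemma}\label{lem:earning}
For every node $v$, $L_v+\mu_vy_v=\mu_vL_0/\mu_0\pm O(1)$.
\end{lemma}

When we compare the two expressions for $L_v$, the terms $\mu_vy_v$ cancel and only the forces remain.

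\begin{lemma}\label{lem:balance}
For a suitable absolute constant $c$, every $v\ne0$ satisfies $|\Phi_v+F_v|\le cE_v$.
\end{lemma}

\begin{lemma}\label{lem:decode}
Let $z_t$ be $y_{a_t}/W$ truncated to $[-1,1]$. Then $z$ solves the \sep{} instance.
\end{lemma}

These lemmas imply Theorem~\ref{thm:agents}. Together with Lemma~\ref{lem:box}, they turn an \eol{} instance of size $s$ into a tame instance with parameter $O(k)$ and $n+m\le2^{O(s/k)}\poly(s)$. This instance has a wEF1 and fPO allocation, and every such allocation yields a solution.

Suppose some algorithm runs in time $f(k)(n+m)^{o(k)}$. For any $\varepsilon>0$, a sufficiently large constant $k$ then solves \eol{} in time $O(2^{\varepsilon s})$, contrary to Hypothesis~\ref{hyp:sharp}. Next suppose some algorithm runs in time $2^{O(k^q)}(n+m)^{O(k^{1-\varepsilon})}$, where $q\ge1$ and $0<\varepsilon<1$. Taking $k=\lceil s^{1/(2q)}\rceil$ solves \eol{} in time $2^{O(\sqrt s+s/k^{\varepsilon})}=2^{s^{1-\Omega(1)}}$, contrary to Hypothesis~\ref{hyp:eth}.

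\subsection{Analysis of the Reduction: Proofs}
\begin{proof}[Proof of Lemma~\ref{lem:bids}]
There are more chores than agents, so some agent holds two chores. By wEF1, no bundle is empty. Compute multipliers as in \eqref{eq:mult}. Applying \eqref{eq:mult} to a chore of each agent shows that identical agents have equal multipliers, and that $\beta_i/\beta_h\le1+3\Gamma/Q$ for all $i,h$. Scale the multipliers so that the residents of $0$ have multiplier $1$, and write $\beta_i=1+y_i/Q$. Then $|y_i|\le3\Gamma$. Expanding
\[
(1+y_i/Q)(1+o_{ij}/Q)\le(1+y_h/Q)(1+o_{hj}/Q)
\]
gives \eqref{eq:bid}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rough}]
Let $d_G$ be the disutility function of the members of $G$, and let $\x_G^-=\bigcup_{i\in G}\x_i^-$. Averaging the wEF1 inequalities over the members of two groups gives
\begin{equation}\label{eq:group}
d_G(\x_G^-)/n_G\le d_G(\x_{G'})/n_{G'}.
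\end{equation}
Let $\rho_G$ be the total size of $\x_G\setminus\x_G^-$, and let $Z_G$ be the total size of the large chores in $\x_G$. Then $\rho_G\le Z_G+n_GQ^{-2}$ and $\sum_GZ_G=O(\Gamma)$. By \eqref{eq:group},
\[
(L_G-\rho_G)/n_G\le(1+3\Gamma/Q)\,L_{G'}/n_{G'}.
\]
The total size divided by the total weight is $1\pm O(\Gamma/Q)$. Averaging over $G'$ with weights $n_{G'}$ gives $(L_G-\rho_G)/n_G\le1+O(\Gamma/Q)$. Averaging over $G$ gives $L_{G'}/n_{G'}\ge1-O(\Gamma/Q)$. These two bounds imply (i) and (ii).

For (iii), by \eqref{eq:bid} it suffices to show that the residents of $v$ hold a chore of $H_v$. Suppose they do not. The non-residents have total load $O(\Lambda^2)$, and the chores outside the home piles have total size $O(\Lambda^2)$. Both are far below $Q$. Hence the residents of $v$ hold a chore of another home pile, and the residents of some $u\ne v$ hold a chore of $H_v$. By \eqref{eq:bid}, the first fact gives $y_v+\Gamma\le y_u+\Gamma+\zeta$, and the second gives $y_u+\Gamma\le y_v+\zeta$. Thus $\Gamma\le2\zeta$, a contradiction.
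\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:load}]
Let $y_{\max}$ and $y_{\min}$ be the largest and smallest levels of nodes. Every chore has offset $0$ for the residents of some node, so its holder bids at most $y_{\max}+\zeta$ on it. Every agent has offset at most $1$ on some home pile, so her level is at least $y_{\min}-2$ by Lemma~\ref{lem:rough}(iii). Put
\[
\widehat L_v=n_v-\sum_{u\neq v}J_{vu}(y_v-y_u)-F_v .
\]

\begin{claim}\label{clm:onesided}
(i) If $y_v\ge y_{\max}-\Gamma/2$, then $L_v\le\widehat L_v+Z_v+O(E_v)$. (ii) If $y_v\le y_{\min}+\Gamma/2$, then $L_v\ge\widehat L_v-O(E_v)$.
\end{claim}
\begin{proof}
For a link $(v,u)$, say that the pile of $\theta$ is \emph{open to $v$} if $\theta\ge y_v-y_u-2\zeta$, and \emph{open to $u$} if $\theta\le y_v-y_u+2\zeta$. By \eqref{eq:bid}, the residents of either endpoint hold chores only from those piles of the link that are open to it. By (T1) and \eqref{eq:gamma}, for either orientation of the link between $v$ and $u$, the number of piles open to $v$ and the number not open to $u$ are both
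\[
\gamma_{vu}-J_{vu}(y_v-y_u)\pm e_{vu}.
\]

(i) Since $y_v+\Gamma>y_{\max}+\zeta$, the residents of $v$ hold no stray chore. Apart from large chores and the side piles counted in $F_v$, they hold at most $H_v$ and the link piles open to $v$. Adding the sizes gives the bound.

(ii) Since $y_{\min}-2+\Gamma>y_v+R+\zeta$, no chore on which the residents of $v$ have offset at most $R$ is stray. Suppose $v=b_t$. Then the $D+1$ large chores of $t$ are not stray, and the $D$ drivers hold at most one each. So a resident of $v$ holds one. Every driver of $t$ therefore has level at least $y_v-\zeta$, and holds nothing from $H_v$.

For any $v$ as in (ii), it follows that $H_v$, and the piles of its links that are not open to the other endpoint, are held by residents of $v$ and by probes. At most two probes can hold these chores if $v\ne0$, and at most $10K$ if $v=0$. They hold a total size of $O(E_v)$, which gives the bound.
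\end{proof}

Let $v\ne0$. Apart from the wall, the terms of $\sum_uJ_{vu}(y_v-y_u)$ add up to $O(P\Gamma)$ in absolute value. Hence $y_v>W_v+1$ implies $\widehat L_v\le n_v-\Lambda+O(P\Gamma)$. By the choice of $\Lambda$ and Lemma~\ref{lem:rough}(i), this is impossible when part (i) of the claim applies to $v$. Likewise, $y_v<-W_v-1$ is impossible when part (ii) applies.

Applying these two statements to a highest and a lowest node gives $y_{\max}\le2W+1$ and $y_{\min}\ge-2W-1$. Since $4W+2\le\Gamma/2$, both parts of the claim apply to every node. So $|y_v|\le W_v+1$ for all $v$, and by the proof of part (ii) no chore is stray.

That proof also shows that a driver of $t$ has level at least $y_{b_t}-\zeta$ and holds nothing from $H_{b_t}$. Her load exceeds the size $1/2$ of her side pile, so she holds a large chore. Thus her level is $y_{b_t}\pm\zeta$, and exactly one large chore of $t$ remains for the residents of $b_t$. Hence $Z_v\le3$ for all $v$, which gives \eqref{eq:load}. Finally, by \eqref{eq:bid} the side piles of $t$ go entirely to the drivers if $y_{a_t}>y_{b_t}+1$, and entirely to the residents of $a_t$ if $y_{a_t}<y_{b_t}-1$.
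\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:earning}]
The case $v=0$ is trivial. Fix $v\ne0$ and let $\delta=1/\mu_v$.

\begin{claim}\label{clm:probes}
There are non-residents $e$ and $e'$, holding only small chores, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item On each chore of $\x_e$, the residents of $0$ bid at most $O(\delta)$ more than $e$. Agent $e$ bids at most $y_v+O(\delta)$ on $H_v$.
\item On each chore of $\x_{e'}$, the residents of $v$ bid at most $O(\delta)$ more than $e'$. Agent $e'$ bids at most $O(\delta)$ on $H_0$.
\end{enumerate}
\end{claim}
\begin{proof}
Let $e$ and $e'$ be the probes of $v$ with slopes $\eta$ and $1-\eta$. On the pile of $\theta\in\Theta_{v0}$, the residents of $v$ bid $y_v$ and those of $0$ bid $\theta$. The two probes cannot hold three whole piles. So by (T2) and \eqref{eq:bid}:
\begin{quote}
$(*)$ Every subinterval of $[-R,R]$ of length $10\delta$ contains a threshold $\theta$ on whose pile both probes bid at least $\min(y_v,\theta)-\zeta$.
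\end{quote}
Consider either probe, with slope $\lambda$, and write her level as $(1-\lambda)y_v-\Delta$. Her bid on the pile of $\theta$ is $y_v+\lambda(\theta-y_v)-\Delta$. Applying $(*)$ to $[y_v-5\delta,y_v+5\delta]$ gives $\Delta\le6\delta$. Since $\eta|y_v|\le\delta$, the bid of $e$ on $H_v$ is $y_v+10\delta-\Delta\pm\delta$, and the bid of $e'$ on $H_0$ is $10\delta-\Delta\pm\delta$. Each exceeds the bid of the residents by at least $3\delta$, so the probes hold only chores from link piles.

A probe bids at least $\min(y_v,\theta)-\Delta$ on the pile of $\theta$. Her bundle is nonempty, so $\Delta\ge-\zeta$. This proves the statements about home piles.

Now let a probe hold a chore from the pile of $\theta^*$. If $\theta^*>y_v+20\delta$, then for $\theta\in[y_v,y_v+10\delta]$ she bids at most $y_v+\zeta-10\delta\eta<y_v-\zeta$. If $\theta^*<y_v-20\delta$, then for $\theta\in[y_v-10\delta,y_v]$ she bids at most
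\[
\theta^*+\zeta+\lambda(\theta-\theta^*)\le\theta+\zeta-10\delta\eta<\theta-\zeta .
\]
Both contradict $(*)$. Hence $\theta^*=y_v\pm20\delta$, and the probe and the residents of $v$ and of $0$ all bid $y_v\pm O(\delta)$ on this pile.
\end{proof}

Let $G,G'$ range over the four groups $v,0,e,e'$. Let $\bid_G(G')$ be the average bid of $G$ on $\x_{G'}$, weighted by size. Each of these groups has $L_G/n_G=1\pm O(\Gamma/Q)$, so
\[
\frac{d_G(\x_{G'})}{n_{G'}}=\frac{L_{G'}}{n_{G'}}+\frac{\bid_G(G')-y_G}{Q}\pm O(\Gamma^2/Q^2).
\]
Also $\rho_G/n_G=O(1/n_v)$ by Lemma~\ref{lem:load}, and $\Gamma^2/Q^2\le1/n_v$. Therefore \eqref{eq:group} gives
\[
\pi_G:=\frac{L_G}{n_G}+\frac{\bid_G(G)}{Q}\ \le\ \frac{L_{G'}}{n_{G'}}+\frac{\bid_G(G')}{Q}+O(1/n_v).
\]
Since $\delta/Q=1/n_v$, we get $\pi_G\le\pi_{G'}+O(1/n_v)$ whenever $\bid_G(G')\le\bid_{G'}(G')+O(\delta)$.

The sets $\x_v$ and $\x_0$ lie in $H_v$ and $H_0$, except for chores of total size $O(\Lambda^2)$. These exceptions change an average bid by $O(\Lambda^2\Gamma/n_v)=O(\delta)$. By Claim~\ref{clm:probes}, the condition above thus holds for the pairs $(0,e)$, $(e,v)$, $(v,e')$ and $(e',0)$. Hence $\pi_v=\pi_0\pm O(1/n_v)$, that is,
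\[
L_v/n_v+y_v/Q=L_0/n_0\pm O(1/n_v).
\]
Multiplying by $n_v=Q\mu_v$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
Let $\bar y=\sum_u\mu_uy_u/M$. All differences between levels of nodes lie in $[-R,R]$, so
\[
\sum_{u\ne v}J_{vu}(y_v-y_u)=\mu_v(y_v-\bar y)+\Phi_v .
\]
Put $\kappa=Q+\bar y-L_0/\mu_0$. By \eqref{eq:load} and Lemma~\ref{lem:earning}, every node, including $0$, satisfies
\[
\Phi_v+F_v=\mu_v\kappa\pm O(E_v).
\]
The forces sum to zero, so summing over $v$ gives $M|\kappa|=O(K^2+KD)$. For $v\ne0$ it follows that $\mu_v|\kappa|\le P|\kappa|=O(K^3+K^2D)/P=O(1)$. Thus $|\Phi_v+F_v|=O(E_v)$. The hidden constant does not depend on $c$, and we take $c$ to be an integer above it.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decode}]
We use \eqref{eq:forces} and Lemma~\ref{lem:balance}. The term $\omega_v$ is zero or has the sign of $y_v$, so $|\alpha y_v|\le|\alpha y_v+\omega_v|$ for every $\alpha>0$. Also $|\Psi_t|\le KTN$ and $|\epsilon_t|\le2TN$.

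We first show that only the walls at the nodes $a_t$ matter. At $C$ we have $|100Ky_C+\omega_C|\le5KW$, so $|y_C|\le W/20$. At $v=A,B$ we then have $|K^2y_v+\omega_v|\le3KW$, so $|y_v|\le3W/K$. Hence $\omega_A=\omega_B=\omega_C=0$, and
\begin{equation}\label{eq:lever}
y_a-Ky_A=y_C+\epsilon_t\pm c,\qquad y_b-Ky_B=-y_C\pm c.
\end{equation}
At $b$ this gives $y_b+\omega_b=y_a+y_C\pm2c$. So $|y_b|<2W$, $\omega_b=0$, and
\begin{equation}\label{eq:shift}
y_b-y_a=y_C\pm2c.
\end{equation}

We next show that $C$ measures $G_t(z)$. By \eqref{eq:lever} and \eqref{eq:shift}, $K(y_A-y_B)=-3y_C-\epsilon_t\pm4c$. The condition at $C$ becomes
\begin{equation}\label{eq:sum}
\Psi_t=(100K-3)\,y_C-\epsilon_t\pm2cK.
\end{equation}
Thus $|y_{C_t}|\le TN$ for every $t$. As the functions $\psi_{rt}$ are $\frac1{TN}$-Lipschitz, $|\epsilon_t|\le1$. By \eqref{eq:lever}, we also have $y_{A_r}-y_{C_t}=y_{a_r}/K\pm2TN$. Since $\psi_{tr}(y_{a_r}/K)=Tg_{tr}(z_r)$, it follows that
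\begin{equation}\label{eq:table}
\Psi_t=T\,G_t(z)\pm2K.
\end{equation}

Finally, substitute \eqref{eq:lever} and \eqref{eq:shift} into the condition at $a$. The terms $y_C$ cancel, and
\[
|\omega_a+F_a|\le4c+1<D/4 .
\]
Suppose $z_t<1$. Then $\omega_a\le0$, so $F_a>-D/4$. Lemma~\ref{lem:load} gives $y_a\ge y_b-1$, and \eqref{eq:shift} gives $y_C\le3c$. By \eqref{eq:sum} and \eqref{eq:table}, $T\,G_t(z)\le400cK$, that is, $G_t(z)\le1/N$. Symmetrically, $z_t>-1$ implies $G_t(z)\ge-1/N$.
\end{proof}

\section{Hardness of EF1 and fPO with Few Types of Chores}\label{sec:chores}
We now restrict the number of types of chores and allow arbitrarily many types of agents.

\begin{theorem}\label{thm:chores}
Consider computing an EF1 and fPO allocation in a tame instance with symmetric agents and at most $k$ types of chores. Under Hypothesis~\ref{hyp:sharp}, this cannot be done in time $f(k)(n+m)^{o(k)}$ for any function $f$. Under Hypothesis~\ref{hyp:eth}, it cannot be done in time $2^{\poly(k)}(n+m)^{O(k^{1-\varepsilon})}$ for any $\varepsilon>0$.
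\end{theorem}

\subsection{Description of the Reduction}
In Section~\ref{sec:construction}, only the link piles need many types of chores. Moving a unit of work from $v$ to $u$ has the same effect on the residents as moving a worker from $u$ to $v$, so we replace each link pile by an agent.

We keep the network, thresholds, residents, drivers, large chores and side piles, and delete the link piles and probes. For each link $(v,u)$ and each $\theta\in\Theta_{vu}$ we add a \emph{commuter}. She has offset $\theta$ on $H_v$, offset $0$ on $H_u$, and offset $\Gamma$ elsewhere. The sizes of the home piles are defined as before, with \eqref{eq:gamma} replaced by
\begin{equation}\label{eq:gamma2}
\gamma_{vu}=J_{vu}(-R),\qquad\gamma_{uv}=-J_{vu}(-R)-|\Theta_{vu}|.
\end{equation}
All agents have weight $1$. There are at most $(6+D)K+1$ types of chores. The instance has polynomial size and is tame after the same scaling.

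\subsection{Analysis of the Reduction}
Since $\gamma_{vu}+\gamma_{uv}=-|\Theta_{vu}|$, the total size of the chores again differs from the number of agents by $O(KD)$. There are $O(\Lambda^2)$ non-residents. Every chore still has offset $0$ for some residents, and every agent still has offset at most $1$ on some home pile. Given these facts, the proofs in Section~\ref{sec:agents} use link piles and probes only in Claims~\ref{clm:onesided} and~\ref{clm:probes}. Theorem~\ref{thm:chores} therefore follows as in Section~\ref{sec:overview} from the next lemma.

\begin{lemma}
Claims~\ref{clm:onesided} and~\ref{clm:probes} hold for the instance with commuters.
\end{lemma}
\begin{proof}
Consider the commuter $i$ of a threshold $\theta$ on a link $(v,u)$. Lemma~\ref{lem:rough}(iii) gives
\begin{equation}\label{eq:commuter}
y_i\ge\max(y_v-\theta,\ y_u)-\zeta .
\end{equation}
Say that $i$ is \emph{open to $v$} if $\theta\le y_v-y_u+2\zeta$, and \emph{open to $u$} if $\theta\ge y_v-y_u-2\zeta$. By \eqref{eq:bid} and \eqref{eq:commuter}, she holds a chore from the home pile of an endpoint only if she is open to that endpoint. By (T1) and \eqref{eq:gamma2}, for either orientation of the link between $v$ and $u$, the number of commuters open to $v$ and the number not open to $u$ are both
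\[
J_{vu}(y_v-y_u)-\gamma_{vu}\pm e_{vu}.
\]

\emph{Claim~\ref{clm:onesided}(i).} As before, the residents of $v$ hold no stray chore. By \eqref{eq:commuter}, a commuter on a link at $v$ has level at least $y_{\max}-\Gamma/2-R-\zeta$, so she holds no stray chore either. If she is not open to the other endpoint, her whole load, which is at least $1-O(\Gamma/Q)$, comes from $H_v$. There are at most $\Lambda^2$ commuters, so the terms $O(\Gamma/Q)$ add up to $O(1)$. Subtracting these loads from the size of $H_v$ gives the upper bound on $L_v$.

\emph{Claim~\ref{clm:onesided}(ii).} As before, no chore of $H_v$ is stray or held by a driver. So $H_v$ is held by the residents of $v$ and by commuters open to $v$. Each such commuter takes a total size of at most $1+O(\Gamma/Q)$ from it. This gives the lower bound on $L_v$.

\emph{Claim~\ref{clm:probes}.} Lemma~\ref{lem:load} is now available. Using (T2), choose commuters $e$ and $e'$ on the link $(v,0)$ with thresholds $\theta\in[y_v+\delta,y_v+11\delta]$ and $\theta'\in[y_v-11\delta,y_v-\delta]$. Agent $e$ is not open to $v$, so $\x_e\subseteq H_0$ and $y_e=0\pm\zeta$. Her bid on $H_0$ is within $\zeta$ of that of the residents of $0$, and her bid on $H_v$ is $y_e+\theta=y_v\pm O(\delta)$. Likewise $\x_{e'}\subseteq H_v$ and $y_{e'}+\theta'=y_v\pm\zeta$. So the bid of $e'$ on $H_v$ is within $\zeta$ of that of the residents of $v$, and her bid on $H_0$ is $y_{e'}=0\pm O(\delta)$.
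\end{proof}

\section{Discussion}
We showed that, under exponential time hypotheses for PPAD, a small number of types of agents or chores does not allow EF1 and fPO allocations to be computed with a bounded exponent. Two related questions remain open.

The first is whether the lower bounds hold for PO in place of fPO. Our drivers copy a level by sharing large chores with residents. No resident of unit weight can be compensated for accepting a whole large chore, so this step relies on fractional improvements.

The second is whether EF1 and fPO allocations for $n$ \emph{symmetric} agents can be computed in time $f(n)$ times a polynomial in the input size. Our comparisons are accurate because each probe holds a tiny fraction of the work on a link, and this requires many agents or unequal weights. Under Hypothesis~\ref{hyp:sharp}, a positive answer would show that weights, and copies of agents, each make the problem strictly harder.

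\appendix
\section{Proof of Lemma~\ref{lem:box}}\label{app:box}
The notation in this appendix is independent of Section~\ref{sec:agents}. In particular, $S$ and $P$ are the given circuits. Let $b=\lceil s/k\rceil$ and $Z=2^b$. Split each string into $k$ words of at most $b$ bits. This identifies the set of strings with a product set $V\subseteq\{0,\dots,Z-1\}^k$. All distances are in the maximum norm.

\paragraph{Building blocks.} The choice $G_t=\sum_{r\ne t}g_{tr}(z_r)-z_t$ forces $z_t$ to equal $\sum_{r\ne t}g_{tr}(z_r)$, truncated to $[-1,1]$, up to an error $1/N$. After affine rescaling, a variable may range over any interval of length $\poly(Z,k)$. We can thus define a variable as a sum of univariate piecewise-linear functions of other variables. With $O(1)$ variables we can compute the maximum or minimum of two numbers $p,q$ from $|p-q|$. We can also compute $pq=((p+q)^2-(p-q)^2)/4$, using a piecewise-linear approximation of the square. All Lipschitz constants below are $\poly(Z,k)$. We write $\approx$, $\lesssim$ and $\gtrsim$ for relations that hold up to an error $\poly(Z,k)/N$, and choose $N=\poly(Z,k)$ so large that all these errors are below $1/100$.

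Split the gates of $S$, in topological order, into $k$ blocks of at most $b$ gates. Each block gets two variables. The first is an integer listing the at most $2b$ bits that the block reads from the input words and from earlier blocks. It is a sum of univariate functions, one for each word that supplies bits. The second is the word of values of the gates in the block, and is a function of the first. The $k$ output words are sums of the same kind. We make all these functions constant within distance $1/4$ of each integer, so errors do not accumulate. With $O(k)$ variables we obtain a vector $\tilde S(x)\in[0,Z]^k$ such that $\tilde S(x)\approx S(u)$ whenever $\|x-u\|\le1/4$ for some $u\in V$. For other $x$ we assume nothing about it. Define $\tilde P$ for $P$, and $\tilde I$ for the identity map, in the same way.

\paragraph{The instance.} The main variables are $x,y\in[0,Z]^k$, $\alpha\in[-1,1]$ and $\tau\in[-1,3]$. Let $\bar\alpha$, $\bar\tau$ and $\rho$ be $2\alpha-\frac12$, $2\tau-\frac12$ and $3-\tau$, each truncated to $[0,1]$. Define
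\begin{align*}
A&=\bigl(\tilde I(x),\ (1-\bar\tau)\tilde I(x)+\bar\tau\tilde S(x)\bigr), & e_A&=\max\bigl(\dist(x,V),\|(x,y)-A\|\bigr),\\
B&=\bigl((1-\bar\tau)\tilde I(y)+\bar\tau\tilde P(y),\ \tilde I(y)\bigr), & e_B&=\max\bigl(\dist(y,V),\|(x,y)-B\|\bigr).
\end{align*}
Let $\Delta$ be the minimum of
\begin{align*}
\Delta_1&=\max\bigl(|\alpha|,\ \dist(\tau,[0,1]),\ e_A\bigr),\\
\Delta_2&=\max\bigl(1-\alpha,\ \dist(\tau,[0,1]),\ e_B\bigr),\\
\Delta_3&=\max\bigl(\dist(\alpha,[0,1]),\ \dist(\tau,\{0,1\}),\ e_A,\ e_B\bigr),\\
\Delta_4&=\max\bigl(1-\alpha,\ \dist(\tau,[0,3]),\ \|y\|\bigr).
\end{align*}
We impose $(x,y)\approx\rho\,((1-\bar\alpha)A+\bar\alpha B)$, and use the functions
\[
G_\alpha\approx\max\Bigl(\tau-2,\ \min\bigl(\alpha,\ \tau,\ \max(1-\tau,\tfrac12-\|y\|)\bigr)\Bigr),\qquad G_\tau\approx\Delta-\tfrac1{10}.
\]
Given $\tilde S$, $\tilde P$ and $\tilde I$, these formulas have constant depth apart from maxima over $O(k)$ terms, along which errors only add. The instance has $O(k)$ variables and is built in time $\poly(Z,s)$.

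\paragraph{Correctness.} We show that in every solution, $x$ or $y$ is within $1/4$ of a solution of \eol. Suppose not. If $u\in V$ is not a solution, then $S(u)\ne0$, since otherwise $u=P(S(u))=P(0)=0$, whereas $S(0)\ne0$.

We claim that $\Delta\le1/5$ implies $\Delta\approx0$. If $\Delta\le1/5$ then $\alpha>-1$. So $G_\alpha\gtrsim0$, and either $\alpha=1$ or $G_\alpha\approx0$. The formula for $G_\alpha$ then gives:
\begin{quote}
$(\dagger)$ If $\tau\le4/5$, or if $\tau\le6/5$ and $\|y\|\ge3/4$, then $(\alpha,\tau)$ is $\approx$ a point of the boundary of $[0,1]^2$.
\end{quote}

\emph{Case $\Delta_4\le1/5$.} Here $\bar\alpha=1$ and $y\approx\rho\tilde I(y)\approx0$. From $G_\alpha\gtrsim0$ we get $\tau\gtrsim0$. If $\alpha=1$, then $\Delta_4\approx0$. Otherwise $G_\alpha\approx0$ forces $\tau\approx0$. Then $(x,y)\approx B\approx(0,0)\approx A$, and $\Delta_3\approx0$.

\emph{Case $\Delta_1\le1/5$.} Here $x$ is within $1/5$ of some $u\in V$, and $(x,y)\approx A$. So $x\approx u$ and $e_A\approx0$. If $\tau>4/5$, then $y\approx S(u)\ne0$. Thus $(\dagger)$ applies. If $\alpha\approx0$, then $\Delta_1\approx0$. Otherwise $\tau\approx0$ or $\tau\approx1$, and $(x,y)$ is $\approx(u,u)$ or $\approx(u,S(u))$, respectively. Since $P(S(u))=u$, we get $e_B\approx0$ and $\Delta_3\approx0$.

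\emph{Case $\Delta_2\le1/5$.} Here $y$ is within $1/5$ of some $v\in V$. If $v=0$, the first case applies. Otherwise $(x,y)\approx B$, $y\approx v$, $e_B\approx0$, and $(\dagger)$ applies. If $\alpha\approx1$, then $\Delta_2\approx0$. Otherwise $\tau\approx0$ or $\tau\approx1$, and $(x,y)$ is $\approx(v,v)$ or $\approx(P(v),v)$, respectively. Since $S(P(v))=v$, we get $e_A\approx0$ and $\Delta_3\approx0$.

\emph{Case $\Delta_3\le1/5$.} Here $(x,y)$ is within $1/5$ of some $(u,v)\in V^2$, and $\bar\tau\in\{0,1\}$. Both $A$ and $B$ are $\approx$ integer points and lie within $1/5$ of $(x,y)$. Hence $A\approx B\approx(u,v)$, so $(x,y)\approx(u,v)$ and $e_A\approx e_B\approx0$. If $\tau>4/5$, then $v=S(u)\ne0$. So $(\dagger)$ applies, and one of $\Delta_1,\Delta_2,\Delta_3$ is $\approx0$.

This proves the claim. Consequently $G_\tau$ is bounded away from zero. In a solution, either $\tau=-1$ and $\Delta\approx0$, or $\tau=3$ and $\Delta>1/5$. But $\tau=-1$ gives $\Delta\ge1$. If $\tau=3$, then $\rho=0$ and $y\approx0$. Moreover $G_\alpha\gtrsim1$ forces $\alpha=1$, so $\Delta_4\approx0$. Both alternatives are impossible, which completes the proof. \qed

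\section{An Upper Bound for $k$ Weighted Agents}\label{app:upper}
Algorithms for a constant number of agents are known \cite{Mah26,Sha27}. We include a short proof of the form that matches Theorem~\ref{thm:agents}(b). It uses the relation between fPO and products of disutilities that also underlies the algorithm of Teh \cite{Teh26}.

\begin{proposition}\label{prop:upper}
For $k$ agents with positive rational weights and disutilities, a wEF1 and fPO allocation can be computed in time $(m+1)^k$ times a polynomial in the input size.
\end{proposition}
\begin{proof}
For each vector $q$ of bundle sizes, let $\x^q$ be the allocation with these sizes that minimizes $\prod_i\prod_{j\in\x_i}d_i(j)$, with ties broken by minimizing $\sum_i\sum_{j\in\x_i}2^{im+j}$. It is unique, and the Hungarian method, run multiplicatively, finds it in polynomial time. The dual solution of this assignment problem gives multipliers satisfying \eqref{eq:mult}, so $\x^q$ is fPO. It suffices to show that some $\x^q$ is wEF1.

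Replace $d_i(j)$ by $d_i(j)\exp(\varepsilon2^{im+j})$. For all small $\varepsilon>0$, $\x^q$ is the unique minimizer of the perturbed product among allocations with sizes $q$. By \eqref{eq:mult}, every fPO allocation minimizes the product for its own bundle sizes. The perturbed instance has a wEF1 and fPO allocation, which is therefore some $\x^q$. One vector $q$ occurs for a sequence $\varepsilon\to0$, and by continuity this $\x^q$ is wEF1 in the original instance.
\end{proof}

\end{document}
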